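\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\operatorname{e}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}[defn]{Remark}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{kor}[defn]{Corollary}
\newtheorem{thm}[defn]{Theorem}

\title{Hankel singular values of monotonicity Gramians for a reaction diffusion equation with cubic drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global monotonicity Gramians were proposed by Redmann for balanced truncation of stochastic systems with polynomial drift. They are not unique, and we ask how fast their Hankel singular values $\sigma_k$ can be made to decay. We study the example for which they were designed: a boundary controlled reaction diffusion equation on an interval with a cubic reaction term and averaged output, discretized on $n$ points. For a stability shift independent of $n$, the optimal exponent is $7/6$. Every pair of such Gramians has $\sigma_k\gtrsim k^{-7/6}$ for $k$ up to a fixed fraction of $n$. For a suitable shift, an explicit pair has $\sigma_k\lesssim k^{-7/6}$ for $k$ up to a fixed power of $n$. The one-sided Lipschitz Gramians required by the known twice-the-tail error bound are worse: a fixed fraction of their Hankel singular values stays bounded away from zero.
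\end{abstract}

\section{Introduction}

Balanced truncation (BT) \cite{moore} removes those states of a control system that belong to small Hankel singular values (HSVs). For stable linear systems, the resulting error is at most twice the sum of the discarded HSVs \cite{enns,glover}. The method is therefore useful when the HSVs decay quickly. For a large class of linear parabolic equations they decay faster than any power \cite{opmeer}.

Extensions of BT to stochastic or nonlinear systems often define Gramians by inequalities, see \cite{bdc} for linear stochastic equations and \cite{besselink,kawano} for incremental and differential balancing. For stochastic systems with polynomial drift, Redmann \cite{redmann} introduced global monotonicity Gramians. They solve two linear matrix inequalities, and the nonlinearity has one-sided linear growth in the inner products they define. The smaller class of one-sided Lipschitz Gramians yields a twice-the-tail error bound. Both notions are generalized in \cite{redmann2}. These two papers obtain existence by rescaling a single Lyapunov matrix, which makes all HSVs equal. It is suspected in \cite{redmann} that the global conditions may be too restrictive, and the experiments there use matrices that satisfy them only on average. We are not aware of any result on the decay that the global conditions permit.

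The goal of this paper is to determine this decay for the reaction diffusion system of \cite[Section 7]{redmann}, uniformly in the mesh and with a mesh independent stability shift. We prove that no pair of global monotonicity Gramians beats the rate $k^{-7/6}$. For a suitable shift, we construct a pair attaining it in a range of $k$ that grows like a power of the dimension. Hence, the superpolynomial decay of the linear theory is lost, but the optimal rate is still summable. The obvious candidates do not reach it. If the inverse reachability Gramian is diagonally dominant, the rate is at best $k^{-1}$. One-sided Lipschitz Gramians give no mesh independent decay at all.

The source of the exponent is that a monotonicity Gramian for a componentwise cubic is accretive in $\ell^4$. Langer and Maz'ya \cite{langer} showed that differential operators of order above two do not generate $L^p$ contraction semigroups for $p\neq2$. Li and Sire \cite{li} found related obstructions for fractional orders. Our lower bound is a quantitative barrier of this kind for arbitrary symmetric matrices. The matching Gramian is built from an operator of order $7/3$.

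Section \ref{sec2} contains the setting and the main theorem. In Section \ref{sec3}, we derive two dimension free inequalities from the monotonicity condition. They lead to the lower bounds in Section \ref{sec4}. The Gramians with optimal decay are constructed in Section \ref{sec5}, and an auxiliary contraction property is proved in the appendix.

\section{Setting, notation and main result}\label{sec2}

Let $L>0$, $n\geq2$, $\bar n=n+1$ and $h=L/\bar n$. We consider
\begin{equation}\label{sys}
dx(t)=[Ax(t)+Bu(t)+f(x(t))]dt+\sum_{i=1}^dN_ix(t-)dM_i(t),\qquad y(t)=Cx(t),
\end{equation}
where $M$ is a square integrable mean zero L\'evy process with covariance matrix $K=(k_{ij})$ and
\[
A=h^{-2}\operatorname{tridiag}(1,-2,1),\quad B=h^{-2}\begin{bmatrix}e_1&e_n\end{bmatrix},\quad C=n^{-1}\mathbf 1^\top,\quad N_i=\diag\big(\mathfrak g_i(jh)\big)_{j=1}^n
\]
with $\mathfrak g_i\in C^2(\R)$. The map $f$ applies a cubic $\mathfrak f(v)=-v^3+3bv^2+\mathfrak f'(0)v$ to each component. With $c_{\mathfrak f}:=\max\mathfrak f'$, we have
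\begin{equation}\label{cubic}
c_{\mathfrak f}v-\mathfrak f(v)=v^3-3bv^2+3b^2v=(v-b)^3+b^3.
\end{equation}
System \eqref{sys} is the finite difference model of a reaction diffusion equation on $(0,L)$ with Dirichlet controls. The cases treated in \cite{redmann} are $\mathfrak f(v)=v-v^3$ and $\mathfrak f(v)=v(1-v)(v-a)$, with $c_{\mathfrak f}=1$ and $c_{\mathfrak f}=(a^2-a+1)/3$, respectively.

For a symmetric $X\geq0$, we set $\|x\|_X^2=x^*Xx$. Scalar functions act on vectors componentwise, and $x^{\circ j}$ is the componentwise power. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, except in Section \ref{sec4}, where the constants may depend on $L$ and $c_1$.

\begin{defn}[{\cite[Definitions 4.1 and 4.12]{redmann}}]
Given constants $c_1,c_2$, let
\[
\mathcal L(X)=(A+c_1I)^\top X+X(A+c_1I)+\sum_{i,j=1}^dN_i^\top XN_jk_{ij}.
\]
Matrices $P,Q>0$ are global monotonicity Gramians if
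\begin{align}
&\mathcal L(P^{-1})\leq-P^{-1}BB^\top P^{-1},\qquad\mathcal L(Q)\leq-C^\top C,\label{lmi}\\
&\langle x,Xf(x)\rangle\leq c_2\|x\|_X^2\quad\text{for all }x\in\R^n,\label{mono}
\end{align}
where \eqref{mono} is required for $X=P^{-1}$ and $X=Q$. They are one-sided Lipschitz Gramians if, in addition, $\langle x\pm z,X(f(x)\pm f(z))\rangle\leq c_2\|x\pm z\|_X^2$ for all $x,z$, with the upper sign for $X=P^{-1}$ and the lower sign for $X=Q$.
\end{defn}

Maximizing over $u$ shows that the first inequality in \eqref{lmi} is equivalent to
\begin{equation}\label{lmiP}
\langle x,\mathcal L(P^{-1})x\rangle+2\langle P^{-1}x,Bu\rangle\leq\|u\|_2^2\quad\text{for all }x\in\R^n,\ u\in\R^2.
\end{equation}
The HSVs $\sigma_1\geq\dots\geq\sigma_n$ are the square roots of the eigenvalues of $PQ$. By the min-max principle, $\sigma_k$ is the smallest number such that
\begin{equation}\label{minmax}
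\|x\|_Q\leq\sigma_k\|x\|_{P^{-1}}\quad\text{on some subspace of codimension }k-1.
\end{equation}

\begin{thm}\label{main}
\begin{itemize}
\item[(a)] For all $L>0$ and $c_1\in\R$, there is a $\gamma=\gamma(L,c_1)>0$ such that every pair of global monotonicity Gramians of \eqref{sys} with this $c_1$ and any $c_2$ satisfies
\[
\sigma_k\geq\gamma\,k^{-7/6},\qquad1\leq k\leq\gamma n.
\]
\item[(b)] There are absolute constants $\eta,\Gamma>0$ with the following property. Given $L$, $\mathfrak f$, $K$ and the $\mathfrak g_i$, there is a $c_1$ such that, for every $n$, system \eqref{sys} has global monotonicity Gramians with constants $c_1$ and $c_2=c_{\mathfrak f}$ and with
\[
\sigma_k\leq\Gamma\big(k^{-7/6}+n^{-\eta/2}\big),\qquad1\leq k\leq n.
\]
If $L$ is below a threshold depending only on $\mathfrak f$, $K$ and the $\mathfrak g_i$, we can take $c_1=c_2=c_{\mathfrak f}$.
\end{itemize}
\end{thm}

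The two bounds match for $k\leq\min\{\gamma n,n^{3\eta/7}\}$. The choice $c_1=c_2=c_{\mathfrak f}$ is the one made in the experiments of \cite{redmann}. It removes all exponential factors from the estimates of that paper.

\section{Consequences of the monotonicity condition}\label{sec3}

We introduce the cone
\[
\mathcal K=\{X=X^\top\geq0:\ \langle x,Xx^{\circ3}\rangle\geq0\text{ for all real }x\}.
\]
Replacing $x$ by $tx$ in \eqref{mono} and letting $t\to\infty$ yields $P^{-1},Q\in\mathcal K$, whatever the value of $c_2$. Our first observation is that the seminorms given by $\mathcal K$ behave well under products.

\begin{lem}\label{cube}
If $X\in\mathcal K$, $x\in\R^n$ and $j\geq1$ is odd, then $\|x^{\circ j}\|_X\leq j^{60}\|x\|_\infty^{j-1}\|x\|_X$.
\end{lem}
\begin{proof}
Let $\|x\|_\infty=1$. The numbers $j^{-60}\|x^{\circ j}\|_X$, $j$ odd, tend to zero. Unless they all vanish, they have a positive maximum at some $j_0$. It suffices to show that $j_0=1$.

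Suppose that $j_0\geq3$. We set $w=\e^{-60/j_0}x$ and rescale $X$ so that $\|w^{\circ j_0}\|_X=1$. By maximality,
\[
\|w^{\circ j}\|_X\leq(t\e^{1-t})^{60}\leq1,\qquad t=j/j_0,
\]
for all odd $j$. We write $j_0=2j_1+j_2$ with positive odd $j_1,j_2$ and $|j_1-j_2|\leq2$, so that $j_1,j_2\leq3j_0/5$. Let $z=w^{\circ j_1}\pm w^{\circ j_2}$ and $y=\pm w^{\circ j_0}$. The mean of $\langle y,Xz^{\circ3}\rangle$ over the two signs is
\[
\langle w^{\circ j_0},X(3w^{\circ j_0}+w^{\circ3j_2})\rangle\geq2,
\]
and we fix a sign with $\langle y,Xz^{\circ3}\rangle\geq2$. Since $0.6\e^{0.4}<0.9$, we have $\|z\|_X\leq2\cdot0.9^{60}$. For $\varepsilon=1/13$, expanding into odd powers of $w$ gives
\[
\|(z-\varepsilon y)^{\circ3}\|_X\leq(2+\varepsilon)^3\leq9,\qquad\|(z-\varepsilon y)^{\circ3}-z^{\circ3}\|_X\leq(2+\varepsilon)^3-8\leq1.
\]
Hence, $\langle z-\varepsilon y,X(z-\varepsilon y)^{\circ3}\rangle\leq18\cdot0.9^{60}-2\varepsilon+\varepsilon<0$, which contradicts $X\in\mathcal K$.
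\end{proof}

The second inequality contains the sharp exponent. Its proof averages over phase shifts, as in the transference method \cite{cw}. We use the normalized Fej\'er kernel
\begin{equation}\label{fejer}
F_J(t)=\Big(\frac{\sin Jt}{J\sin t}\Big)^2\leq\min\{1,(J\sin t)^{-2}\}
\end{equation}
and the index set $O_J=\{1,3,\dots,2J-1\}$.

\begin{lem}\label{osc}
Let $X\in\mathcal K$, $\theta\in\R^n$ and $\psi(l)=\|\cos l\theta\|_X^2+\|\sin l\theta\|_X^2$. Then, for all integers $J\geq1$,
\[
\sum_{l\in O_J}\psi(l)\lesssim J^{10/3}\psi(1).
\]
\end{lem}
\begin{proof}
For $\delta\in[0,1]$ and odd $l$, we set
\[
v(t)=(1-\delta F_J(t))\sin t=\sin t-\frac{\delta}{J^2}\sum_{l\in O_J}\sin lt,\qquad\beta_l(\delta)=\frac1{2\pi}\int_0^{2\pi}v(t)^{1/3}\sin lt\,dt,
\]
where the real cube root is taken. Integrating the derivative of $(\sin t)^{4/3}\sin(l+1)t$ over $[0,\pi]$ gives $(l+\frac73)\beta_{l+2}(0)=(l-\frac13)\beta_l(0)$. As $\beta_1(0)>0$, it follows that $\beta_l(0)\gtrsim l^{-4/3}$. Moreover, by \eqref{fejer},
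\[
|\beta_l(\delta)-\beta_l(0)|\leq\frac{\delta}{2\pi}\int_0^{2\pi}F_J(t)|\sin t|^{1/3}dt\lesssim\delta J^{-4/3}.
\]
We can therefore fix an absolute $\delta>0$ such that $\beta_l(\delta)\gtrsim J^{-4/3}$ for all $l\in O_J$.

Now, we test $X\in\mathcal K$ with the vector $(v(\theta_j+t)^{1/3})_j$ and average over $t$. Since $v^{1/3}$ is odd and $\psi(l)=\sum_{i,j}X_{ij}\cos l(\theta_i-\theta_j)$, we obtain
\[
0\leq\beta_1(\delta)\psi(1)-\frac{\delta}{J^2}\sum_{l\in O_J}\beta_l(\delta)\psi(l).
\]
The claim follows from $\beta_1(\delta)\leq1$.
\end{proof}

\section{Lower bounds for the Hankel singular values}\label{sec4}

In this section, we only assume \eqref{lmi} and $P^{-1},Q\in\mathcal K$. We fix $\theta_j=\pi j/\bar n$. We may suppose that $n$ exceeds a threshold depending on $L$ and $c_1$, because $\gamma$ can be decreased. The matrix inequalities enter through the following lemma alone.

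\begin{lem}\label{lin}
We have $\|\e^{\mathrm i\theta}\|_{P^{-1}}\lesssim1$. Moreover, there is an $\ell\in\R^n$ with $n^{-1}\sin\theta_j\lesssim\ell_j\lesssim n^{-1}$ and $|\langle\ell,z\rangle|\leq\|z\|_Q$ for all $z\in\R^n$.
\end{lem}
\begin{proof}
The noise term in $\mathcal L(X)$ is positive semidefinite for $X\geq0$ and can be dropped. For $\nu\in\mathbb C$, let $x_j=\e^{\nu j/\bar n}$ and $u=(1,\e^\nu)^\top$. Then, $Ax+Bu=\lambda x$ with $\lambda=2h^{-2}(\cosh(\nu/\bar n)-1)$, which tends to $\nu^2/L^2$ as $n\to\infty$. Applying \eqref{lmiP} to real and imaginary parts gives
\[
2(\operatorname{Re}\lambda+c_1)\|x\|_{P^{-1}}^2\leq\|u\|_2^2.
\]
We choose $\nu_0^2=\pi^2+L^2(|c_1|+2)$ and $\nu\in\{\nu_0+\mathrm i\pi,\nu_0,-2\nu_0\}$. For large $n$, the three resulting vectors are bounded in $\|\cdot\|_{P^{-1}}$ and in $\|\cdot\|_\infty$. Their componentwise product is $\e^{\mathrm i\theta}$. After splitting into real and imaginary parts, the first claim follows from Lemma \ref{cube} and the scalar identity $24xyz=\sum_{s,s'=\pm1}ss'(x+sy+s'z)^3$.

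Now, let $\lambda=|c_1|+1$ and $\ell=(\lambda I-A)^{-1}C^\top$. The resolvent has nonnegative entries, and
\[
(\lambda I-A)\mathbf 1\geq\lambda\mathbf 1,\qquad(\lambda I-A)\sin\theta\leq(\lambda+\pi^2/L^2)\mathbf 1
\]
hold entrywise. This gives the bounds for $\ell_j$. Testing the second inequality of \eqref{lmi} with $x=(\lambda I-A)^{-1}z$ yields $\langle\ell,z\rangle^2=|Cx|^2\leq2\langle Qx,z\rangle-2\|x\|_Q^2\leq\|z\|_Q^2$.
\end{proof}

The vector $\ell$ observes a single direction. By Lemma \ref{cube}, however, $Q$ also controls $\langle\ell,x^{\circ3}\rangle$, and this cubic form cannot be small on a subspace of small codimension. Let $\mathcal T_J$ be the real span of $\cos lt$ and $\sin lt$, $l\in O_J$.

\begin{lem}\label{skew}
There is an integer $\Lambda=\Lambda(L,c_1)$ such that the following holds for $k\geq1$, $J=\Lambda k$ and $n\geq2J$. Every subspace of $\mathcal T_J$ of codimension at most $2k$ contains a $p$ with $\|p\|_\infty\lesssim1$ and $\langle\ell,p(\theta)^{\circ3}\rangle\gtrsim1$.
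\end{lem}
\begin{proof}
Let $m=\Lambda_2k$ and $J=\Lambda_1m$ with integers $\Lambda_1,\Lambda_2\geq4$. The implied constants below do not depend on these integers. We divide $[0,\pi)$ into $m$ equal intervals $I_i$ with midpoints $t_i$ and set
\[
\varphi_i(t)=\cos(t-t_i)F_J(t-t_i)\in\mathcal T_J,\qquad w_i=\sum_{j:\,\theta_j\in I_i}\ell_j\varphi_i(\theta_j)^3.
\]
We have $0\leq w_i\lesssim1/m$. Moreover, $\varphi_i\gtrsim1$ for $|t-t_i|\leq1/J$, and this part of $I_i$ contains $\gtrsim n/J$ grid points. Using the indices with $t_i\in[\pi/4,3\pi/4]$, we find that $\sum_iw_i\gtrsim1/\Lambda_1$.

By \eqref{fejer}, $\sum_{i'\neq i}|\varphi_{i'}|\lesssim\Lambda_1^{-2}$ on $I_i$. For $a\in[-1,2]^m$, the polynomial $p=\sum_ia_i\varphi_i$ thus satisfies
\[
\|p\|_\infty\lesssim1,\qquad\Big|\langle\ell,p(\theta)^{\circ3}\rangle-\sum_iw_ia_i^3\Big|\lesssim\Lambda_1^{-2}.
\]
We select $a$ by the vertex argument known from discrepancy theory \cite{bf}. The $a\in[-1,2]^m$ for which $p$ lies in the given subspace and $\sum_iw_ia_i=0$ form a polytope containing $0$. At a vertex, all but at most $2k+1$ entries belong to $\{-1,2\}$. The function $s^3-3s$ equals $2$ at these two points and is at least $-2$ between them. Consequently,
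\[
\sum_iw_ia_i^3\geq2\sum_iw_i-4(2k+1)\max_iw_i.
\]
The first term is $\gtrsim\Lambda_1^{-1}$ and the second is $\lesssim\Lambda_2^{-1}$. Choosing first $\Lambda_1$ and then $\Lambda_2$ large concludes the proof.
\end{proof}

\begin{prop}\label{low}
Let $\psi$ be as in Lemma \ref{osc} with $X=P^{-1}$, and let $0\leq s\leq7/6$. If $\sum_{l\in O_J}\psi(l)\lesssim J^{2s+1}\psi(1)$ for all $J$, then $\sigma_k\gtrsim k^{-s}$ for $k\leq n/(2\Lambda)$.
\end{prop}
\begin{proof}
Let $J=\Lambda k$. We equip $\mathcal T_J$ with the Euclidean norm of the Fourier coefficients, which is at most $\sqrt2\|p\|_\infty$. The quadratic form $p\mapsto\|p(\theta)\|_{P^{-1}}^2$ has trace $\sum_{l\in O_J}\psi(l)\lesssim k^{2s+1}$, since $\psi(1)\lesssim1$ by Lemma \ref{lin}. Its $k$th largest eigenvalue is therefore $\lesssim k^{2s}$. Together with \eqref{minmax}, this provides a subspace of codimension at most $2k$ on which
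\[
\|p(\theta)\|_Q\leq\sigma_k\|p(\theta)\|_{P^{-1}}\lesssim\sigma_kk^s\|p\|_\infty.
\]
For the polynomial given by Lemma \ref{skew}, Lemmas \ref{lin} and \ref{cube} yield
\[
1\lesssim\langle\ell,p(\theta)^{\circ3}\rangle\leq\|p(\theta)^{\circ3}\|_Q\lesssim\|p(\theta)\|_Q\lesssim\sigma_kk^s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (a)]
By Lemma \ref{osc}, Proposition \ref{low} applies with $s=7/6$.
\end{proof}

\begin{kor}\label{cor}
In the setting of Theorem \ref{main} (a), $\gamma$ can be chosen so that the following holds for $k\leq\gamma n$.
\begin{itemize}
\item[(i)] If $P^{-1}$ is diagonally dominant, then $\sigma_k\geq\gamma/k$.
\item[(ii)] If $P$ and $Q$ are one-sided Lipschitz Gramians, then $\sigma_k\geq\gamma$.
\end{itemize}
\end{kor}
\begin{proof}
In case (i), $\|x\|_{P^{-1}}^2$ is a nonnegative combination of terms $|x_i|^2$ and $|x_i\pm x_j|^2$. For odd $l$ and $|z|=|z'|=1$, we have $|z^l\pm z'^l|\leq l|z\pm z'|$. Hence, $\psi(l)\leq l^2\psi(1)$, and we can take $s=1$.

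In case (ii), we insert $(tx,-tz)$ into the condition for $P^{-1}$ and let $t\to\infty$. This gives $\langle x-z,P^{-1}(x^{\circ3}-z^{\circ3})\rangle\geq0$. With $z=e_j$, $x=e_j+\varepsilon y$ and $\varepsilon\to0$, we obtain $y_j(P^{-1}y)_j\geq0$ for all $y$ and $j$. Thus, $P^{-1}$ is diagonal, $\psi$ is constant, and we can take $s=0$.
\end{proof}

\begin{remark}
By (ii), the factor $2\sum_{k>r}\sigma_k$ in the error bound of \cite[Corollary 6.2]{redmann} is $\gtrsim n$ for system \eqref{sys} whenever $n$ is large and $r\leq\gamma n/2$. The proof of (ii) also works if the condition for $P^{-1}$ is imposed with a minus sign, as in \cite{besselink,redmann2}. Theorem \ref{main} (a) extends to the more general Gramians of \cite[Remark 4.6]{redmann} with a fixed constant $c$. Letting $x\to0$ in their definition gives \eqref{lmi} with $c_1=\mathfrak f'(0)-c/2$, and letting $x\to\infty$ gives $P^{-1},Q\in\mathcal K$.
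\end{remark}

\section{Gramians with optimal decay}\label{sec5}

We write $(Dx)_j=x_{j+1}-x_j$ and $(\Delta x)_j=x_{j+1}-2x_j+x_{j-1}$. With the boundary values $x_0=u_1$ and $x_{\bar n}=u_2$, we have $Ax+Bu=h^{-2}\Delta x$. We frequently combine
\begin{equation}\label{sq}
2x_j(\Delta x)_j=(\Delta x^{\circ2})_j-(Dx)_j^2-(Dx)_{j-1}^2
\end{equation}
with summation by parts. The distance to the boundary is measured by $\rho_j=j(\bar n-j)/\bar n$. It satisfies
\[
\tfrac12\min\{j,\bar n-j\}\leq\rho_j\leq\min\{j,\bar n-j\},\qquad\rho_j\leq\bar n/4,\qquad|D\rho|\leq1,\qquad\Delta\rho=-2/\bar n.
\]
The matrix $P^{-1}$ will define a Sobolev type norm of order $7/6$ with weight $\rho$. The Gramian $Q$ will define an $\ell^2$ norm with the smaller weight $\rho(\rho/n)^\eta$. The extra factor makes the contributions of the different scales near the boundary summable.

\subsection{The observability Gramian}

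We start from $W=\diag(\rho_j^{1+\eta})$ and add a small nonlocal correction to obtain dissipativity.

\begin{prop}\label{propZ}
There are an absolute constant $\eta\in(0,1/4]$ and a symmetric $Z$ with $\frac12W\leq Z\leq2W$ such that \eqref{mono} holds for $X=Z$ and $c_2=c_{\mathfrak f}$, and
\begin{equation}\label{Zdiss}
h^2(AZ+ZA)\leq-\frac2{\bar n}\diag(\rho_j^\eta).
\end{equation}
\end{prop}
\begin{proof}
For $0<\eta\leq1/4$, we define
\[
r_j=j^{\eta-1}-\bar n^{\eta-1},\quad R_{ij}=\min\{i,j\}\,r_{\max\{i,j\}},\quad\tilde R_{ij}=R_{ij}+R_{\bar n-i,\bar n-j},\quad Z=W+4\eta\tilde R.
\]
Identity \eqref{sq} and the inequality $(1+t)^{1+\eta}\leq1+(1+\eta)t+\eta t^2$ for $t\geq-1$ give
\begin{equation}\label{Wdiss}
h^2(AW+WA)\leq\diag\big((\Delta\rho^{1+\eta})_j\big)\leq\diag\big(2\eta\rho_j^{\eta-1}-2\rho_j^\eta/\bar n\big).
\end{equation}
The formula for $R_{ij}$ vanishes if one index equals $0$ or $\bar n$. Hence, the symmetric matrix $S=h^2(AR+RA)$ has the entries
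\[
S_{ij}=i(\Delta r)_j\geq0\quad(i<j),\qquad S_{ii}=-2r_i+2i(Dr)_i.
\]
Telescoping yields $\sum_{j>i}S_{ij}\leq-i(Dr)_i$. For $i\geq2$, the concavity of $j\mapsto jr_j$ gives
\[
\sum_{j<i}S_{ij}=\tfrac12i(i-1)(\Delta r)_i\leq-i(Dr)_i.
\]
The $i$th row sum of $S$ is thus at most $-2r_i$ for every $i$. As the off-diagonal entries are nonnegative, $S\leq-2\diag(r_i)$. From $\rho_j^{-1}=j^{-1}+(\bar n-j)^{-1}$ and $\rho_j\leq\bar n/4$, we further obtain
\[
r_j+r_{\bar n-j}\geq(1-2\cdot4^{\eta-1})\rho_j^{\eta-1}\geq\tfrac14\rho_j^{\eta-1}.
\]
Therefore, the term $4\eta\tilde R$ compensates the positive part of \eqref{Wdiss}, and \eqref{Zdiss} follows.

It remains to show that the correction is small, which we do by a Schur test. Since $r_j\leq j^{\eta-1}(1-j/\bar n)$, we have $0\leq\tilde R_{ij}\leq2\min\{\rho_i,\rho_j\}\max\{\rho_i,\rho_j\}^{\eta-1}$. Splitting the sum at $\rho_j=\rho_i$ gives
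\[
\sum_j\tilde R_{ij}(\rho_i/\rho_j)^{q/2}\lesssim\rho_i^{1+\eta},\qquad q=1,2,3,
\]
uniformly in $\eta\leq1/4$. Using $|x_i||x_j|^q\leq t^q|x_i|^{q+1}+t^{-1}|x_j|^{q+1}$ with $t=(\rho_i/\rho_j)^{1/2}$, we deduce that
\begin{equation}\label{schur}
\sum_{i,j}\tilde R_{ij}|x_i||x_j|^q\lesssim\sum_j\rho_j^{1+\eta}|x_j|^{q+1},\qquad q=1,2,3.
\end{equation}
For a small absolute $\eta$, the case $q=1$ gives $\frac12W\leq Z\leq2W$. Finally, we have
\[
v^4-3bv^3+3b^2v^2\geq\tfrac1{14}(v^4+3|b||v|^3+3b^2v^2).
\]
Together with \eqref{cubic} and \eqref{schur}, this yields $\langle x,Z(c_{\mathfrak f}x-f(x))\rangle\geq0$ for a small absolute $\eta$.
\end{proof}

From now on, $\eta$ is fixed. By the Cauchy--Schwarz inequality, $|Cx|^2\leq\Lambda_0\bar n^{-1}\sum_j(\rho_j/n)^\eta x_j^2$ with an absolute constant $\Lambda_0$. We set
\begin{equation}\label{defQ}
Q=\Lambda_0h^2n^{-\eta}Z,\qquad G=\|K\|_2\sum_{i=1}^d\|\mathfrak g_i(L\,\cdot)\|_{C^2[0,1]}^2.
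\end{equation}
Notice that $G$ stays bounded as $L\to0$. Proposition \ref{propZ} gives $AQ+QA\leq-C^\top C-L^{-2}Q$, and the noise term in $\mathcal L(Q)$ is at most $4GQ$. Hence, $Q$ satisfies \eqref{lmi} whenever
\begin{equation}\label{condQ}
2c_1+4G\leq L^{-2}.
\end{equation}

\subsection{The reachability Gramian}

Let $H_\tau$ be the Fourier multiplier on $\mathbb T=\R/2\pi\mathbb Z$ with symbol $\exp(-\tau|l|^{7/3})$. We need the following auxiliary fact.

\begin{lem}\label{contr}
For $\tau\geq0$, $H_\tau$ is a contraction on real $L^4(\mathbb T)$.
\end{lem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

Our building blocks act on windows of $m$ consecutive entries. For $y\in\R^m$, only the inner differences $Dy\in\R^{m-1}$ and $\Delta y\in\R^{m-2}$ are meant. Let $\hat y_0,\dots,\hat y_{m-1}$ be the coefficients of $y$ in the orthonormal basis obtained from the vectors $(\cos(\pi l(j-\frac12)/m))_{j=1}^m$. This basis diagonalizes $D^\top D$ with eigenvalues $\lambda_l=4\sin^2(\pi l/2m)\in[4l^2/m^2,\pi^2l^2/m^2]$.

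\begin{lem}\label{window}
For $m\geq2$, there is an $m\times m$ matrix $Y_m\in\mathcal K$ with
\begin{equation}\label{Yspec}
\|y\|_{Y_m}^2=\sum_{l=0}^{m-1}\mu_l\hat y_l^2,\qquad\tfrac14\min\{l^{7/3},m^2\}\leq\mu_l\leq2l^{7/3}.
\end{equation}
For each $\varepsilon>0$, there is a $\Lambda_\varepsilon\geq1$, independent of $m$, such that
\begin{equation}\label{Yint}
\|y\|_{Y_m}^2\leq\varepsilon m^4\|\Delta y\|_2^2+\Lambda_\varepsilon m^2\|Dy\|_2^2.
\end{equation}
\end{lem}
\begin{proof}
Let $Ey$ be the even step function on $\mathbb T$ that equals $y_j$ for $\pi(j-1)/m<|t|<\pi j/m$. With normalized measures, $E$ is an isometry and the averaging operator $E^*$ is a contraction in every $L^p$. We set $Y_m=m^2(I-E^*H_{1/m^2}E)$. Lemma \ref{contr} and H\"older's inequality show that $Y_m\in\mathcal K$.

Sampling $\e^{\mathrm ilt}$ at the midpoints of the $2m$ cells gives a step function with frequencies $q\equiv l\pmod{2m}$. The squared moduli of its Fourier coefficients are $\omega_q=\sin^2(\pi q/2m)/(\pi q/2m)^2$, with $\omega_0=1$, and they sum to one. Hence, the cosine basis diagonalizes $Y_m$, and
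\[
\mu_l=m^2\sum_{q\equiv l}\omega_q\big(1-\exp(-|q|^{7/3}/m^2)\big).
\]
The bounds in \eqref{Yspec} follow from $\omega_l\geq4/\pi^2$ and $1-\omega_l\leq l^2/m^2$.

The basis vectors have entries of modulus at most $\sqrt{2/m}$. Moreover, $\|Dy\|_\infty\leq\min_j|(Dy)_j|+\|\Delta y\|_1$. Therefore,
\[
\lambda_l|\hat y_l|\leq\sqrt{2/m}\,\big(2\|Dy\|_\infty+\|\Delta y\|_1\big)\lesssim m^{-1}\|Dy\|_2+\|\Delta y\|_2.
\]
The terms with $l>J$ in \eqref{Yspec} thus contribute $\lesssim J^{-2/3}(m^2\|Dy\|_2^2+m^4\|\Delta y\|_2^2)$. Those with $l\leq J$ contribute $\lesssim J^{1/3}m^2\|Dy\|_2^2$. Choosing $J$ large yields \eqref{Yint}.
\end{proof}

Let $\chi:\R\to[0,1]$ be a fixed smooth function with $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$. We set
\[
\chi_m(a)=\chi\Big(\frac am\Big)\chi\Big(\frac{n-m-a}m\Big),\qquad x^{a,m}=(x_{a+1},\dots,x_{a+m}),\qquad w_j=\max\Big\{0,\frac{j(n-j)}n\Big\}^3
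\]
and define three matrices by
\[
\|x\|_{X_0}^2=\sum_{j=1}^n\rho_jx_j^2,\qquad\|x\|_{X_1}^2=\sum_{j=1}^{n-1}w_j(Dx)_j^2,\qquad\|x\|_{X_2}^2=\sum_{m=2,4,8,\dots}\ \sum_{a\in\mathbb Z}\chi_m(a)\|x^{a,m}\|_{Y_m}^2.
\]

\begin{prop}\label{propP}
There are absolute constants $\delta_1,\delta_2>0$ such that
\[
P^{-1}=h^2X,\qquad X=X_0+\delta_1X_1+\delta_2X_2,
\]
satisfies \eqref{mono} with $c_2=c_{\mathfrak f}$ and \eqref{lmiP} for some $c_1$ independent of $n$. For sufficiently small $L$, we can take $c_1=c_{\mathfrak f}$.
\end{prop}
\begin{proof}
The positive diagonal matrix $X_0$ satisfies \eqref{mono} because $v\mathfrak f(v)\leq c_{\mathfrak f}v^2$. The matrices $X_1$ and $X_2$ belong to $\mathcal K$ and annihilate $\mathbf 1$. By \eqref{cubic}, we have
\[
\langle x,X_i(c_{\mathfrak f}x-f(x))\rangle=\langle x-b\mathbf 1,X_i(x-b\mathbf 1)^{\circ3}\rangle\geq0,\qquad i=1,2.
\]
This proves \eqref{mono}. Next, we estimate the dissipation in terms of
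\[
\mathcal D(x)=\frac1n\sum_{j=1}^nx_j^2+\sum_{j=1}^{n-1}\rho_j(Dx)_j^2+\sum_{j=2}^{n-1}\rho_j^3(\Delta x)_j^2.
\]
Applying \eqref{sq} to $x$ and to $Dx$ gives
\begin{align*}
2\langle X_0x,\Delta x\rangle&\leq\|u\|_2^2-\frac2{\bar n}\sum_{j=1}^nx_j^2-\sum_{j=0}^n(\rho_j+\rho_{j+1})(Dx)_j^2,\\
2\langle X_1x,\Delta x\rangle&=\sum_{j=0}^n(\Delta w)_j(Dx)_j^2-\sum_{j=1}^n(w_{j-1}+w_j)(\Delta x)_j^2.
\end{align*}
Here, $|(\Delta w)_j|\lesssim\rho_j+\rho_{j+1}$ for $0\leq j\leq n$, and $w_j\asymp\rho_j^3$ for $1\leq j<n$.

For $X_2$, we use $(\Delta x)^{a,m}=x^{a+1,m}-2x^{a,m}+x^{a-1,m}$. The analogue of \eqref{sq} in the variable $a$, with the seminorm $\|\cdot\|_{Y_m}$, yields
\[
2\langle X_2x,\Delta x\rangle\leq\sum_m\sum_a(\Delta\chi_m)(a)\|x^{a,m}\|_{Y_m}^2,\qquad|\Delta\chi_m|\lesssim m^{-2}.
\]
All windows occurring here or in the definition of $X_2$ have $m/2\leq a\leq n-3m/2$, so that $m\leq4\rho_j$ on them. Each index lies in at most $m$ windows of length $m$. We insert \eqref{Yint} and sum the geometric series in $m$. This gives
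\begin{equation}\label{X2}
2\langle X_2x,\Delta x\rangle\lesssim\mathcal D(x),\qquad\|x\|_{X_2}^2\lesssim\varepsilon n^2\mathcal D(x)+\Lambda_\varepsilon\|x\|_{X_1}^2.
\end{equation}
Choosing first $\delta_1$ and then $\delta_2$ small, we find an absolute $\delta>0$ with
\[
2\langle P^{-1}x,Ax+Bu\rangle=2\langle Xx,\Delta x\rangle\leq\|u\|_2^2-\delta\mathcal D(x).
\]
Hence, \eqref{lmiP} holds provided that
\begin{equation}\label{rest}
h^2\Big(2c_1\|x\|_X^2+\|K\|_2\sum_i\|N_ix\|_X^2\Big)\leq\delta\mathcal D(x).
\end{equation}
The $q$th differences of $j\mapsto\mathfrak g_i(jh)$, $q\leq2$, are bounded by $n^{-q}\|\mathfrak g_i(L\,\cdot)\|_{C^2[0,1]}$. By the product rule and $\rho_j\leq n$,
\[
\|K\|_2\sum_i\mathcal D(N_ix)\lesssim G\mathcal D(x),\qquad\|K\|_2\sum_i\|N_ix\|_{X_0+X_1}^2\lesssim G\|x\|_{X_0+X_1}^2.
\]
With \eqref{X2}, we obtain $\|K\|_2\sum_i\|N_ix\|_X^2\lesssim G(\varepsilon n^2\mathcal D(x)+\Lambda_\varepsilon\|x\|_X^2)$. Since $hn\leq L$, inequality \eqref{rest} follows by choosing $\varepsilon$ small and then $c_1$ sufficiently negative, both independently of $n$.

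Alternatively, we take $\varepsilon=1$ and use $\|x\|_X^2\lesssim n^2\mathcal D(x)$. The left hand side of \eqref{rest} is then $\lesssim L^2(|c_1|+G)\mathcal D(x)$. This allows $c_1=c_{\mathfrak f}$ for small $L$.
\end{proof}

\subsection{The resulting Hankel singular values}

\begin{proof}[Proof of Theorem \ref{main} (b)]
We take $Q$ from \eqref{defQ} and $P$ from Proposition \ref{propP}. Both inequalities in \eqref{lmi} persist when $c_1$ is decreased, so that a common $c_1$ exists. For small $L$, the value $c_1=c_{\mathfrak f}$ also satisfies \eqref{condQ}. We have
\[
\|x\|_Q^2\asymp h^2\mathcal N(x),\qquad\mathcal N(x):=\sum_j\rho_j(\rho_j/n)^\eta x_j^2\leq\|x\|_{X_0}^2.
\]
In particular, $\sigma_1\lesssim1$. By \eqref{minmax}, it remains to find, for each $k\geq1$, a subspace of codimension $\lesssim k$ on which
\begin{equation}\label{goal}
\mathcal N(x)\lesssim\alpha\|x\|_X^2,\qquad\alpha:=k^{-7/3}+n^{-\eta}.
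\end{equation}

For $m=2,4,8,\dots$, we cut the integers in $(4m,8m]$ into eight intervals of length $m/2$ and intersect them with $\{j\leq\bar n/2\}$. The other half of the grid is treated by reflection. We call the nonempty sets obtained in this way zones of scale $m$. There are at most $16$ zones per scale, and they cover all indices with $\min\{j,\bar n-j\}>8$. Each zone of scale $m$ is contained in at least $m/2$ windows of length $m$ for which $\chi_m(a)=1$ and on which $\rho_j\asymp m$.

We call a scale active if $J_m:=k(m/n)^{3\eta/7}\geq1$. Given $\varepsilon\in(0,1)$, we cut each zone of an active scale into at most $1+J_m/\varepsilon$ blocks of at most $\lceil\varepsilon m/J_m\rceil$ consecutive indices. The $J_m$ form a geometric sequence bounded by $k$, so that there are $\lesssim k/\varepsilon$ blocks in total. Our subspace consists of all $x$ whose sum over each block vanishes.

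Let $\mathcal Z$ be a zone of an active scale $m$, and let $y=x^{a,m}$ be one of the above windows containing it. We write $y=y'+y''$, where $y'$ collects the frequencies $l<J_m$. By \eqref{Yspec} and the bound for $\lambda_l$,
\[
\|y''\|_2^2\leq4(J_m^{-7/3}+m^{-2})\|y\|_{Y_m}^2,\qquad\|Dy'\|_2\leq\frac{\pi J_m}m\|y\|_2.
\]
On a block of $q$ indices, the distance of a vector $z$ from its mean is at most $(q-1)\|Dz\|_2$, and here $q-1\leq\varepsilon m/J_m$. Subtracting the block means is an orthogonal projection that fixes $x|_{\mathcal Z}$. Therefore,
\[
\|x|_{\mathcal Z}\|_2\leq\|y''\|_2+\pi\varepsilon\|y\|_2.
\]
We square this inequality, sum over the windows and multiply by $(m/n)^\eta$. Since $(m/n)^\eta(J_m^{-7/3}+m^{-2})\leq\alpha$, we obtain
\[
\sum_{j\in\mathcal Z}\rho_j(\rho_j/n)^\eta x_j^2\lesssim\alpha\sum_a\chi_m(a)\|x^{a,m}\|_{Y_m}^2+\varepsilon^2\sum_{j:\,\rho_j\asymp m}\rho_j(\rho_j/n)^\eta x_j^2.
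\]
All indices outside the zones of active scales satisfy $(\rho_j/n)^\eta\lesssim\alpha$. Summing over the zones thus yields
\[
\mathcal N(x)\lesssim\alpha\big(\|x\|_{X_0}^2+\|x\|_{X_2}^2\big)+\varepsilon^2\mathcal N(x).
\]
For a small absolute $\varepsilon$, the last term can be absorbed. This proves \eqref{goal}.
\end{proof}

\begin{remark}
We have not optimized $\gamma$, $\eta$ and $\Gamma$, and the optimal size of $\sigma_k$ for $k>n^{3\eta/7}$ is not determined here. Our lower bounds concern HSVs and the error criteria built from them. They do not bound the actual reduction error from below. They also do not apply to the average monotonicity Gramians of \cite[Definition 4.5]{redmann}, which need not belong to $\mathcal K$. They do show that, for a fixed shift, some relaxation of \eqref{mono} is necessary for any mesh independent decay faster than $k^{-7/6}$.
\end{remark}

\appendix
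\section{Proof of Lemma \ref{contr}}\label{app}

Let $\phi(a)=a^{1/3}$ be the real cube root. For $\varepsilon>0$, we set
\[
\kappa(r)=(\varepsilon+|r|)^{-4/3},\qquad\bar\kappa=\int_\R\kappa(r)dr,\qquad\tilde\kappa(r)=\int_r^\infty\kappa(s)\frac{ds}s\quad(r>0),
\]
so that $2\int_0^\infty\tilde\kappa=\bar\kappa$. We first show that
\begin{equation}\label{super}
\int_0^\infty\tilde\kappa(r)\big[\phi'(a+\lambda r)+\phi'(a-\lambda r)\big]dr\leq\bar\kappa\,\phi'(a),\qquad a\neq0,\ \lambda>0.
\end{equation}
The function $\Phi(r)=\phi'(1+r)+\phi'(1-r)-2\phi'(1)$ is positive on $(0,1)$ by convexity. On $(1,\infty)$, it decreases from $+\infty$ to a negative limit. Hence, it changes sign once, from positive to negative. Moreover,
\[
r^{-4/3}\Phi(r)=-\frac d{dr}\big[\phi(1/r+1)+\phi(1/r-1)-2\phi(1/r)\big],
\]
which implies $\int_0^\infty r^{-4/3}\Phi(r)dr=0$. The function $r^{4/3}\tilde\kappa(r)=\int_1^\infty(rs)^{4/3}\kappa(rs)s^{-7/3}ds$ is bounded and increasing. It follows that $\int_0^\infty\tilde\kappa(cr)\Phi(r)dr\leq0$ for all $c>0$. By homogeneity, this is \eqref{super}.

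Now, let $v$ be a nonconstant real trigonometric polynomial and
\[
\mathcal M=\frac12\int_0^{2\pi}\!\!\int_\R\kappa''(|s-t|)\big(v(s)-v(t)\big)\big(\phi(v(s))-\phi(v(t))\big)ds\,dt.
\]
For $a<a'$, we have $(a'-a)(\phi(a')-\phi(a))=\iint_{a<y<z<a'}(\phi'(y)+\phi'(z))dy\,dz$. By symmetry and periodicity, this gives
\begin{align*}
\mathcal M&=\iint_{y<z}\big(\phi'(y)+\phi'(z)\big)\mathcal I(y,z)\,dy\,dz,\\
\mathcal I(y,z)&:=\int_0^{2\pi}\!\!\int_\R\kappa''(|s-t|)1_{\{v(t)<y,\ v(s)>z\}}ds\,dt.
\end{align*}
A crossing is a component $(t_0,t_1)$ of $\{y<v<z\}$ with $\{v(t_0),v(t_1)\}=\{y,z\}$. Any two points contributing to $\mathcal I(y,z)$ are separated by a crossing. Since $\int_{-\infty}^{t_0}\int_{t_1}^\infty\kappa''(s-t)ds\,dt=\kappa(t_1-t_0)$, we obtain $\mathcal I(y,z)\leq\sum\kappa(t_1-t_0)$, where the sum runs over all crossings modulo $2\pi$.

Within a crossing, let $t_\xi$ be the first point at which $v=\xi\in(y,z)$. The area formula gives $\int_y^z|v'(t_\xi)|^{-1}d\xi\leq t_1-t_0$. As $\kappa$ is decreasing and convex on $[0,\infty)$, Jensen's inequality and the area formula yield
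\[
\kappa(t_1-t_0)\leq\frac1{z-y}\int_y^z\kappa\Big(\frac{z-y}{|v'(t_\xi)|}\Big)d\xi\leq\frac1{z-y}\int_{t_0}^{t_1}\kappa\Big(\frac{z-y}{|v'(t)|}\Big)|v'(t)|dt.
\]
The crossings are disjoint, so that
\[
\mathcal M\leq\int_0^{2\pi}|v'(t)|\iint_{y<v(t)<z}\frac{\phi'(y)+\phi'(z)}{z-y}\,\kappa\Big(\frac{z-y}{|v'(t)|}\Big)dy\,dz\,dt.
\]
We integrate out $y$ in the term with $\phi'(z)$, and $z$ in the term with $\phi'(y)$. Using \eqref{super} and the absolute continuity of $\phi(v)$, we arrive at
\begin{align*}
\mathcal M&\leq\int_0^{2\pi}v'^2\int_0^\infty\tilde\kappa(r)\big[\phi'(v+|v'|r)+\phi'(v-|v'|r)\big]dr\,dt\\
&\leq\bar\kappa\int_0^{2\pi}\phi'(v)v'^2dt=-\bar\kappa\int_0^{2\pi}\phi(v)v''dt.
\end{align*}
On the other hand, $\mathcal M=\int_0^{2\pi}\phi(v)\,\Psi v\,dt$, where $\Psi$ is the Fourier multiplier with symbol
\[
\int_\R\kappa''(|r|)(1-\cos lr)dr=l^2\int_\R\kappa(r)\cos lr\,dr.
\]
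Hence, $\int_0^{2\pi}\phi(v)\,\Psi_\varepsilon v\,dt\geq0$ for the multiplier $\Psi_\varepsilon$ with symbol $l^2\int_\R\kappa(r)(1-\cos lr)dr$. As $\varepsilon\to0$, this symbol tends to a positive multiple of $|l|^{7/3}$. Only finitely many frequencies occur in $v$, so that the inequality passes to the limit.

Applied to $H_\tau v$, it states that $\frac d{d\tau}\int_0^{2\pi}|H_\tau v|^{4/3}dt\leq0$. By density, $H_\tau$ is a contraction on real $L^{4/3}(\mathbb T)$. By duality, it is one on real $L^4(\mathbb T)$.\hfill\qedsymbol

\end{document}
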